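# Oryx: Utilizing Weight Decay to Accumulate Gradients in In-Place SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

In-place SGD (IP-SGD) applies each gradient as soon as it is computed and stores only the weights. It is therefore regarded as incompatible with gradient accumulation. This paper introduces *Oryx*, a family of data-independent schedules of learning rates and weight decays, of both signs, that perform accumulation inside the weights. For two or more smooth micro-batch losses, Oryx reproduces $k$ steps of full-batch gradient descent to any accuracy in $2^k-1$ epochs. We prove that no schedule can do so with even one step fewer. For Polyak–Łojasiewicz objectives with Lipschitz Hessians, Oryx reaches accuracy $\epsilon$ in $\exp(O((\log\log\frac1\epsilon)^2))$ epochs, independently of the dimension. With ordinary weight decay and stable learning rates, $\Omega(1/\epsilon)$ steps are needed. The Hessian assumption cannot be dropped: on smooth strongly convex losses, every schedule needs $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ steps. All results assume exact arithmetic.

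## 1 Introduction

The gradient of a language model is as large as the model itself. Several fine-tuning methods avoid storing it by fusing the update into the backward pass (Lv et al., 2023; Zhao et al., 2024). Addax (Li et al., 2024) combines such in-place steps with the zeroth-order steps of MeZO (Malladi et al., 2023), which perturb the weights and then restore them.

In their Appendix B, Li et al. list the loss of gradient accumulation as a limitation of the in-place rule. Each micro-batch moves the weights before the next one is seen, so the optimizer never obtains a full gradient. The published rates reflect this. On strongly convex finite sums, shuffled SGD converges polynomially, whereas accumulated gradients give linear convergence. However, rescaling the weights also needs no buffer. This raises the following question.

> **Question:** Can IP-SGD recover gradient accumulation by scheduling only its learning rate and weight decay, and how many epochs does that cost?

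We answer it with Oryx (***O**ne-**R**egister accumulation b**Y** e**X**pansion*). Our contributions are:

1. **Algorithm design.** We extend the perturb-and-restore pattern from random directions to directions built from gradients and Hessians of the full objective. The data are visited cyclically, and all coefficients are fixed in advance.
2. **Exact cost of accumulation.** Reproducing $k$ gradient descent steps on $n\ge2$ micro-batches takes exactly $n(2^k-1)$ in-place steps.
3. **Convergence analysis.** Despite this exponential cost, Oryx converges faster than any polynomial on a class of non-quadratic, possibly nonconvex problems. Two lower bounds show that our rate fails without Lipschitz Hessians and fails with ordinary weight decay.

Further discussion of earlier work is in Appendix A.

## 2 Notations and Preliminaries

### 2.1 Notations

A *problem* consists of a dimension $d$ and $n\ge2$ losses, one per micro-batch. The objective is
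$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \theta\in\mathbb R^d.$$
Its infimum is $\mathcal L_\star$, and $\theta_\star$ denotes the minimizer when it is unique. Norms are Euclidean or operator norms.

### 2.2 In-Place SGD with Weight Decay

We study the iteration
$$\theta_0=0,\qquad \theta_{t+1}=a_t\big(\theta_t-\eta_t\nabla\ell_{i_t}(\theta_t)\big).\tag{1}$$
Plain IP-SGD has $a_t=1$, and ordinary weight decay has $0\le a_t\le1$.

A *schedule* of length $T$ is a deterministic list $(i_t,\eta_t,a_t)_{t<T}$ with arbitrary real $\eta_t,a_t$. It may depend on the constants of the problem class and on the target accuracy, but not on the losses. An *epoch* is a run of $n$ steps with indices $1,\dots,n$.

A *fixed-coefficient method* is a full-batch method of the form
$$x_0=0,\qquad x_j=\sum_{l<j}h_{jl}\nabla\mathcal L(x_l).\tag{2}$$
Gradient descent, heavy ball and Nesterov's method are examples.

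### 2.3 Major Observations

**An epoch with a tiny learning rate is an accumulator.** From $x$, an epoch with learning rate $\delta/n$ ends at $x-\delta\nabla\mathcal L(x)+O(\delta^2)$. The full gradient is present at a small scale. Multiplying by $1/\delta$ would enlarge it, but would enlarge $x$ too.

**A computed point can be removed by recomputing it.** Addax removes a random perturbation by regenerating it from its seed. In the same way, we can remove $x$ by regenerating it from the schedule that produced it.

For example, the following three epochs reproduce two gradient descent steps of size $\gamma$.

| Epoch | $n\times$ learning rate | Final multiplier | Weights afterwards |
|---|---|---|---|
| 1 | $\gamma\delta^2$ | $\delta^{-2}$ | $x_1+O(\delta^2)$ |
| 2 | $\gamma\delta$ | $\delta^2$ | $\delta^2(x_1-\delta\gamma\nabla\mathcal L(x_1))+O(\delta^4)$ |
| 3 | $-\gamma\delta^2(1-\delta)$ | $\delta^{-3}$ | $x_2+O(\delta)$ |

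## 3 Oryx

### 3.1 Algorithm Overview

Fix a method (2) and write $h_j=(h_{j0},\dots,h_{j,j-1})$. Algorithm 1 adds a prescribed combination of full gradients to whatever the weights currently hold. Calling $\mathrm{Add}(h_k)$ at $\theta=0$ produces $x_k$, up to an arbitrarily small error.

> **Algorithm 1.** $\mathrm{Add}(c_0,\dots,c_j)$ adds $\sum_{l\le j}c_l\nabla\mathcal L(x_l)$ to $\theta$. On the empty list it does nothing. Each call has its own small $\delta>0$, fixed in advance.
>
> 1. $\theta\leftarrow\delta\theta$  *# Shrink the current contents*
> 2. $\mathrm{Add}(h_j)$  *# Move next to $x_j$*
> 3. For $i=1,\dots,n$: $\ \theta\leftarrow\theta+(\delta c_j/n)\nabla\ell_i(\theta)$  *# Accumulate*
> 4. $\mathrm{Add}\big(-h_j+\delta(c_0,\dots,c_{j-1})\big)$  *# Remove $x_j$*
> 5. $\theta\leftarrow\theta/\delta$  *# Expand*

The compute-and-uncompute recursion is borrowed from reversible and catalytic computation (Bennett, 1973; Ben-Or and Cleve, 1992; Buhrman et al., 2014). Here there is only one register, and it is also the point at which gradients are evaluated.

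Each new evaluation point doubles the cost, so a fast method must use very few of them. After a warm start, Oryx therefore takes inexact Newton steps $x\mapsto x+p(\nabla^2\mathcal L(x))\nabla\mathcal L(x)$, where $p$ is a polynomial. A step of degree less than $q$ multiplies the cost by only $4nq$ (Lemma B.6), and $O(\log\log\frac1\epsilon)$ such steps suffice.

### 3.2 Theoretical Analysis

We state the results informally here. Appendix B gives the formal versions and their proofs.

**Theorem 3.1 (Informal).** *For smooth losses, $k$ steps of any fixed-coefficient method can be reproduced to arbitrary accuracy in $2^k-1$ epochs. For gradient descent, the worst-case error of schedules with fewer than $n(2^k-1)$ steps is bounded away from zero.*

*Remark 1.* The lower bound allows any data order and any real coefficients. With a single micro-batch, $k$ steps suffice, so the exponential cost appears as soon as the batch is split in two.

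**Theorem 3.2 (Informal).** *Suppose the losses have Lipschitz gradients and Hessians, and $\mathcal L$ satisfies the Polyak–Łojasiewicz (PL) condition. Then Oryx comes within distance $\epsilon$ of a minimizer in $\exp(O((\log\log\frac1\epsilon)^2))$ epochs.*

*Remark 2.* This is $\epsilon^{-o(1)}$, with constants that do not depend on $d$. All multipliers are positive, and the learning rates can be taken arbitrarily small in magnitude.

**Theorem 3.3 (Informal).** *For every schedule of length $T$, there are smooth strongly convex losses with condition number at most $4$ on which $\|\theta_T-\theta_\star\|\ge\exp(-O(\log^2T))$.*

*Remark 3.* These losses also have bounded gradient variance. Thus no schedule converges linearly under the assumptions of Theorem 3.2 of Li et al. (2024).

### 3.3 Further Discussions on the Role of Expansion

Oryx uses multipliers larger than one. Adaptivity and negative learning rates do not replace them.

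**Theorem 3.4 (Informal).** *There is one strongly convex problem with Lipschitz gradients and Hessians on which every trajectory with $0\le a_t\le1$ and $\eta_t\le1/L$ has error $\Omega(1/T)$.*

The table summarizes the dependence on $\epsilon$, with all other constants fixed.

| Smooth problem class | Coefficients | Epochs |
|---|---|---|
| Strongly convex, Lipschitz Hessians | $a_t\in[0,1]$, $\eta_t\le1/L$ | $\Omega(1/\epsilon)$ |
| Strongly convex | Unrestricted | Between $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ and $\epsilon^{-O(1)}$ |
| PL, Lipschitz Hessians | Unrestricted | $\exp(O((\log\log\frac1\epsilon)^2))$ |

The polynomial upper bound in the middle row follows by applying Theorem 3.1 to gradient descent.

## 4 Conclusion and Limitations

In-place SGD with scheduled weight decay can accumulate gradients, and $k$ successive gradient descent steps cost exactly $2^k-1$ epochs. How fast it can optimize depends on the regularity of the Hessian.

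**Limitations:** Oryx holds several vectors in one array at widely separated scales. It needs very high precision, and we claim neither a saving in bits nor a practical speedup. Its warm start costs a factor exponential in the condition number. Rescaling is centered at the initial point, so a nonzero initialization must be readable or reproducible from a seed. The lower bounds in Theorems 3.1 and 3.3 concern deterministic, data-independent schedules. None of our lower bounds covers zeroth-order steps.

**Future works:** We do not know whether the middle row of the table is polynomial, or whether the last row can be made polylogarithmic.

## A Discussion on Related Works

**SGD on finite sums.** On strongly convex problems, random reshuffling has squared error $\tilde O(1/(nK^2))$ after $K$ epochs (Mishchenko et al., 2020); see Liu (2026) for recent refinements. Chosen orders can improve the dependence on $n$ (Lu et al., 2022).

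The closest lower bounds are those of Rajput et al. (2022) and Cha et al. (2023). They show that with a constant learning rate, no sequence of permutations improves the exponent of $K$. Rajput et al. also obtain linear convergence in dimension one under Lipschitz Hessians, using permutations that depend on the problem. Theorem 3.2 holds in every dimension with a single schedule. Theorem 3.4 uses a monotone potential, as their lower bound does, but allows varying and signed learning rates.

**Memory and schedules.** Recent fused optimizers still restore a gradient-sized buffer for micro-batch accumulation (Kukreja et al., 2026). Improving an algorithm only through a recursive schedule is the theme of Altschuler and Parrilo (2023). Iteration (1) is an incremental form of the anchoring of Halpern (1967), with unrestricted coefficients. Ryu (2020) studies the state size needed by stationary resolvent splittings. A recursion with two calls per layer also appears in the multi-register catalytic algorithms of Morrison Orozco et al. (2026).

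**Standard tools.** We use Horner's rule, finite-difference Hessian products, inexact Newton steps (Dembo et al., 1982) and the usual PL estimates (Karimi et al., 2016). The versions needed here are proved below.

## B Theoretical Results and Proofs

### B.1 List of Assumptions

All constants are positive.

**Assumption B.1.** Each $\nabla\ell_i$ is $L$-Lipschitz, and $\|\nabla\ell_i(0)\|\le G$.

**Assumption B.2.** Each $\nabla^2\ell_i$ exists and is $\rho$-Lipschitz.

**Assumption B.3 (PL).** $\|\nabla\mathcal L(\theta)\|^2\ge2\mu(\mathcal L(\theta)-\mathcal L_\star)$ for all $\theta$. We write $\kappa=L/\mu\ge1$.

### B.2 Useful Lemmas

Fix a class of problems satisfying Assumption B.1 and any $\bar\eta>0$. A *program* is a fixed sequence of positive rescalings and epochs whose learning rates lie in $[-\bar\eta,\bar\eta]$. Started at zero, a program is a schedule.

A problem-dependent map $\Phi$ is *realizable in $N$ epochs* if the following holds. For all $R,\epsilon>0$, one program with at most $N$ epochs is within $\epsilon$ of $\Phi$ on $\{\|\theta\|\le R\}$, for every problem in the class.

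A problem-dependent vector $x$ *costs $N$* if translation by $cx$ is realizable in $N$ epochs for every real $c$.

**Lemma B.4.** *Realizable maps can be composed, and their epoch counts add. If maps realizable in $N$ epochs converge uniformly on balls and over the class, their limit is realizable in $N$ epochs.*

*Proof:* By Assumption B.1, each program is Lipschitz and bounded at zero, uniformly over the class. Hence a realizable $\Phi_1$ maps the ball of radius $R$ into a ball of some uniform radius $R'$.

Choose a program $P_2$ within $\epsilon/2$ of $\Phi_2$ on the latter ball, and let $\Lambda$ be its Lipschitz bound. Then choose $P_1$ within $\epsilon/(2\Lambda)$ of $\Phi_1$ on the former ball. The triangle inequality shows that $P_2\circ P_1$ is within $\epsilon$ of $\Phi_2\circ\Phi_1$. The statement about limits follows from the definition. ∎

**Lemma B.5 (Accumulation).** *Suppose translation by $x$, and translation by $-x+\delta v$ for each $\delta>0$, are realizable in $N$ epochs. Then, for fixed reals $\lambda_i$, translation by $v+\sum_i\lambda_i\nabla\ell_i(x)$ is realizable in $2N+1$ epochs.*

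*Proof:* The vector $x$ is uniformly bounded over the class. Rescale by $\delta$, translate by $x$, and run an epoch with learning rates $-\delta\lambda_i$. Every point of this epoch is within $O(\delta)$ of $x$, so it ends at
$$x+\delta\theta+\delta\sum_i\lambda_i\nabla\ell_i(x)+O(\delta^2).$$
Translate by $-x+\delta v$ and rescale by $1/\delta$. The result is the required translation up to $O(\delta)$, uniformly for bounded $\theta$. Apply Lemma B.4. ∎

**Lemma B.6 (Hessian polynomials).** *Let the class also satisfy Assumption B.2. Suppose $x$ costs $N$, and put $g=\nabla\mathcal L(x)$ and $H=\nabla^2\mathcal L(x)$. For any fixed polynomial $p$ of degree less than $q$, the vector $x+p(H)g$ costs some $N'$ with $N'+1\le4nq(N+1)$.*

*Proof:* By Lemma B.5, every fixed linear combination of $x$ and the $\nabla\ell_i(x)$ costs $2N+1$.

Fix $0<\tau\le\bar\eta$ and an index $i$, and write $H_i=\nabla^2\ell_i(x)$. Rescale by $\delta$ and translate by $x$. Run an epoch whose only nonzero learning rate is $\tau$, at index $i$. Translate by $-x+\tau\nabla\ell_i(x)$ and rescale by $1/\delta$. The result is
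$$\theta-\frac\tau\delta\big(\nabla\ell_i(x+\delta\theta)-\nabla\ell_i(x)\big)=(I-\tau H_i)\theta+O(\tau\rho\delta\|\theta\|^2).$$
So $I-\tau H_i$ is realizable in $3N+2$ epochs, and $P=(I-\tau H_n)\cdots(I-\tau H_1)$ is realizable in $n(3N+2)$ epochs.

Put $H_\tau=(I-P)/(n\tau)=H+O(\tau)$. Expand the scalar polynomial $p((1-u)/(n\tau))=\sum_{j<q}c_ju^j$. Then $p(H_\tau)=\sum_jc_jP^j$ exactly.

Now add $c_{q-1}g$, apply $P$, add $c_{q-2}g$, and continue in this way, finishing by adding $c_0g+x$. This realizes
$$\theta\mapsto P^{q-1}\theta+p(H_\tau)g+x.$$
As $\tau\to0$, this map converges to translation by $x+p(H)g$, uniformly on balls and over the class. Scaling all the added vectors gives any multiple of that translation. Finally,
$$N'+1=q(2N+1)+(q-1)n(3N+2)+1\le4nq(N+1),$$
where we used $n\ge2$. ∎

**Lemma B.7 (Inexact Newton step).** *Under Assumptions B.1–B.3, let $r(x)=\sqrt{8(\mathcal L(x)-\mathcal L_\star)/\mu}$.*

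1. *The function $r$ is $2\sqrt\kappa$-Lipschitz.*
2. *Gradient descent $(z_j)$ from $x$ with step $1/L$ satisfies $r(z_j)\le e^{-j/(2\kappa)}r(x)$. It stays within $r(x)$ of $x$ and converges to a minimizer.*
3. *If $r(x)\le\bar r$ and $q\rho\bar r\le L$, then $x^+=x-\frac1L\sum_{j<q}(I-\nabla^2\mathcal L(x)/L)^j\nabla\mathcal L(x)$ satisfies*
$$r(x^+)\le\bar r\big(e^{-q/(2\kappa)}+2\sqrt\kappa\,q\rho\bar r/L\big).$$

*Proof:* Write $\Delta=\mathcal L-\mathcal L_\star$. Smoothness gives $\|\nabla\mathcal L\|^2\le2L\Delta$, and hence $\Delta(y)\le(\sqrt{\Delta(x)}+\sqrt{L/2}\,\|y-x\|)^2$. This proves part 1.

A gradient step lowers $\Delta$ by at least $\|\nabla\mathcal L\|^2/(2L)\ge\Delta/\kappa$, which gives the rate in part 2. When $\Delta(z_j)>0$,
$$r(z_j)-r(z_{j+1})\overset{(a)}\ge\sqrt{\frac8\mu}\,\frac{\|\nabla\mathcal L(z_j)\|^2}{4L\sqrt{\Delta(z_j)}}\overset{(b)}\ge\|z_{j+1}-z_j\|,$$
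where (a) uses concavity of the square root and (b) uses Assumption B.3. Summing over $j$ proves the rest of part 2.

For part 3, a minimizer lies within $\bar r$ of $x$, so $-\rho\bar rI\preceq\nabla^2\mathcal L(x)\preceq LI$. Let $\hat z_j$ be gradient descent from $x$ on the second-order Taylor polynomial at $x$, so that $\hat z_q=x^+$. The errors $e_j=\|z_j-\hat z_j\|$ satisfy
$$e_0=0,\qquad e_{j+1}\le(1+\rho\bar r/L)e_j+\rho\bar r^2/(2L).$$
Thus $e_q\le\frac{\bar r}2(\exp(q\rho\bar r/L)-1)\le q\rho\bar r^2/L$. Parts 1 and 2 finish the proof. ∎

The last lemma is the combinatorial core of Theorem 3.3.

**Lemma B.8.** *Let $T\ge640$ and $\xi=T^{-2}$. Take reals $b_t$, nonzero reals $s_t$, labels $\nu_t\in\{1,2\}$, and sets $\{0,\dots,T\}\supseteq S_0\supseteq\dots\supseteq S_{k+1}=\{T\}$. Suppose that for all $j\le k$, $t\in S_{j+1}$ and $\nu\in\{1,2\}$,*
$$\Big|\sum_{u\in S_j,\ u<t,\ \nu_u=\nu}b_u-s_t\Big|\le\xi|s_t|.\tag{3}$$
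*Then $T\ge(9/8)^k$.*

*Proof:* Give each pair $u<v$ of consecutive elements of $S_j$ the *size*
$$e(u,v)=\frac{|b_u|+|s_v-s_u|}{\max(|s_u|,|s_v|)}.$$
Let $V_j$ be the sum of $\min(\frac1{10},e(u,v))$ over these pairs. Within a pair, each of $|s_u|,|s_v|$ is at least $1-e(u,v)$ times the other. So along a chain of pairs with total size $\Sigma<1$, the value $|s_t|$ grows by a factor of at most $1/(1-\Sigma)$ in either direction.

First, $V_k\ge\frac1{10}$. Otherwise $|s_t|\le\frac{10}9|s_T|$ on $S_k$, so $\sum_{u\in S_k,u<T}|b_u|\le|s_T|/9$. This contradicts (3).

Next fix $j<k$ and a consecutive pair $u<v$ of $S_{j+1}$, of size $e$. Let $X$ be the contribution to $V_j$ of the pairs inside $[u,v]$. We claim that
$$X\ge\tfrac54\min(\tfrac1{10},e)-8\xi.\tag{4}$$
This is clear if $X\ge\frac18$, so assume $X<\frac18$. Then at most one pair inside $[u,v]$ is *large*, meaning of size at least $\frac1{10}$.

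Put $M=\max(|s_u|,|s_v|)$ and $D=s_v-s_u$. Each $t\in S_j\cap[u,v]$ is joined to $u$ or $v$ by pairs that are not large, so $|s_t|\le\frac87M$. Let $B_\nu$ be the sum of $b_t$ over $t\in S_j\cap[u,v)$ with label $\nu$. By (3), $|B_\nu-D|\le2\xi M$ for both labels.

*Case 1: no pair is large.* Summing the numerators of the sizes gives
$$\tfrac87MX\ge|b_u|+|B_{\nu_u}-b_u|+|B_{3-\nu_u}|+|D|\ge|b_u|+|D-b_u|+2|D|-4\xi M.$$
Since $|D-b_u|\ge\frac12(|b_u|-|D|)$, the right side is at least $(\frac32e-4\xi)M$. This implies (4).

*Case 2: one pair is large, starting at $t^*$.* The other pairs have total size less than $\frac1{40}$. So the other $|b_t|$ sum to at most $M/35$.

The label different from $\nu_{t^*}$ gives $|D|\le(\frac1{35}+2\xi)M$. The bound $|B_1-B_2|\le4\xi M$ gives $|b_{t^*}|\le(\frac1{35}+4\xi)M$. Hence $e\le\frac2{35}+6\xi$. Since $X\ge\frac1{10}$, (4) holds again.

Summing (4) gives $V_j\ge\frac54V_{j+1}-8/T$. This is at least $\frac98V_{j+1}$ whenever $V_{j+1}\ge\frac1{10}$. By induction, $T/10\ge V_0\ge(9/8)^k/10$. ∎

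### B.3 Exact Cost of Accumulation in the Smooth Setting

The following is the formal version of Theorem 3.1.

**Theorem B.9.** *Let $\mathcal F$ be the class of all problems satisfying Assumption B.1. For every method (2), the vector $x_k$ costs $2^k-1$. For gradient descent with any step size $\gamma>0$,*
$$\inf_{\text{schedules of length }T}\ \sup_{\mathcal F}\|\theta_T-x_k\|=0\quad\Longleftrightarrow\quad T\ge n(2^k-1).$$

*Proof:* We show by induction that every fixed combination $\sum_{l<j}c_l\nabla\mathcal L(x_l)$ costs $2^j-1$. This is trivial for $j=0$. For the inductive step, apply Lemma B.5 with $x=x_j$, $v=\sum_{l<j}c_l\nabla\mathcal L(x_l)$ and $\lambda_i=c_j/n$. Padding with idle steps covers all larger $T$.

For the converse, take a sequence of schedules of length $T$ whose worst-case errors tend to zero. After passing to a subsequence, they share the same indices $i_t$. All limits below are along this sequence.

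*Step 1: an extremal problem.* Consider all pairs of a problem and a subsequence such that:

- Assumption B.1 holds with strictly smaller constants;
- the points $x_0,\dots,x_k$ are distinct;
- every $\theta_t$ converges in $\mathbb R^d\cup\{\infty\}$.

The losses $\ell_i(\theta)=G\theta/2$ on $\mathbb R$ provide such a pair. Say that time $t$ has *level* $j\in\{0,\dots,k\}$ if $\theta_t\to x_j$. Choose a pair that minimizes the number of times having a level. Time $T$ has level $k$.

*Step 2: gradient weights.* For $j<k$ and each index $i$, define
$$w_0^{j,i}=0,\qquad w_{t+1}^{j,i}=a_t\big(w_t^{j,i}+\eta_t\mathbf 1\{t\text{ has level }j,\ i_t=i\}\big).$$
We claim that, along a further subsequence,
$$t\text{ has level }l\quad\Longrightarrow\quad w_t^{j,i}\to\tfrac\gamma n\mathbf 1\{l>j\}.\tag{5}$$

Fix $j$ and $i$. Take a smooth compactly supported $\chi$ equal to one near $x_j$, whose support excludes all other $x_l$ and all other limits of the iterates. Take a smooth compactly supported $\phi$ with $\phi(z)=z$ near zero. Add a coordinate $z$ and replace the $i$-th loss by
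$$\ell_i(\theta)-\alpha\phi(z)\chi(\theta).$$
For small $\alpha>0$, Assumption B.1 still holds with strictly smaller constants. The new gradient descent iterates are $(x_l,\alpha\frac\gamma n\mathbf 1\{l>j\})$.

Far enough along the sequence, $\nabla\chi$ vanishes at every $\theta_t$. So the new trajectory is $(\theta_t,z_t)$, with the same $\theta_t$ as before. Pass to a subsequence on which it converges in $\mathbb R^{d+1}\cup\{\infty\}$.

Any time with a level in the new problem had that level in the old one. By minimality, no time loses its level. In particular, $z_t\to0$ at times of level $j$, so eventually $\phi'(z_t)=1$ at those times. It follows that $z_t=\alpha w_t^{j,i}$ for all $t$, which gives (5). Repeat for the finitely many pairs $(j,i)$.

*Step 3: counting.* Fix $1\le j\le k$. List the times of level at least $j$, and color each according to whether its level equals or exceeds $j$. Let $m_j$ be the number of maximal runs of one color, so $m_k=1$. We claim that in the gap before each run, every index is used at a time of level $j-1$.

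For the first run, this holds because $w^{j-1,i}$ starts at zero and has a nonzero limit at the run's first time.

For a later run, let $u<v$ be the consecutive listed times at which the color changes, and put $A=a_u\cdots a_{v-1}$. Suppose index $i$ is not used at level $j-1$ between them. Then $w_v^{j-1,i}=Aw_u^{j-1,i}$, and (5) forces $A\to1$.

Since $n\ge2$, we can choose $i'\ne i_u$. Then also $w_v^{j,i'}=Aw_u^{j,i'}$. But by (5), one of these two weights tends to $0$ and the other to $\gamma/n$. This contradiction proves the claim.

Hence at least $nm_j$ steps have level $j-1$. The gaps and runs alternate, so $m_{j-1}\ge2m_j$ for $j\ge2$. Therefore $T\ge n\sum_{j=1}^k2^{k-j}=n(2^k-1)$. ∎

### B.4 Convergence of Oryx with Lipschitz Hessians

The following is the formal version of Theorem 3.2.

**Theorem B.10.** *Let $r_\star=\mu/(6\sqrt\kappa\rho)$ and $0<\epsilon\le r_\star/e$. Put*
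$$k_0=\Big\lceil2\kappa\ln\max\Big\{1,\frac{2e^4G}{\mu r_\star}\Big\}\Big\rceil,\qquad J=\Big\lceil\log_2\ln\frac{r_\star}\epsilon\Big\rceil.$$
*For any $\bar\eta>0$, there is a schedule with $a_t>0$, $|\eta_t|\le\bar\eta$ and at most*
$$2^{k_0}(48n\kappa)^J\,2^{J^2/2}$$
*epochs with the following property. On every problem satisfying Assumptions B.1–B.3, the output is within $\epsilon$ of a minimizer and satisfies $\mathcal L(\theta_T)-\mathcal L_\star\le\mu\epsilon^2/8$.*

*Proof:* Set $u_j=2^j+j+3$, $\ \bar r_j=r_\star e^{-u_j}$ and $q_j=\lceil2\kappa u_j\rceil$. Then $q_j\le3\kappa u_j\le12\kappa2^j$.

Let $y_0$ be the result of $k_0$ gradient descent steps of size $1/L$ from zero. Assumption B.3 gives $r(0)\le2G/\mu$, so $r(y_0)\le\bar r_0$ by Lemma B.7.

Let $y_{j+1}=y_j^+$, using $q=q_j$ in Lemma B.7. The choice of $r_\star$ gives
$$2\sqrt\kappa\,q_j\rho\bar r_j/L\le u_je^{-u_j}\le1.$$
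Inductively,
$$r(y_{j+1})\overset{(a)}\le r_\star(1+u_j)e^{-2u_j}\overset{(b)}\le\bar r_{j+1},$$
where (a) applies Lemma B.7 and (b) uses $1+u_j\le e^{j+2}=e^{2u_j-u_{j+1}}$. Thus $r(y_J)\le e^{-3}\epsilon$.

By Theorem B.9 and Lemma B.6, $y_J$ costs less than
$$2^{k_0}\prod_{j<J}4nq_j\le2^{k_0}(48n\kappa)^J2^{J^2/2}.$$
Realize translation by $y_J$ at zero to accuracy $\epsilon/(4\sqrt\kappa)$. Part 1 of Lemma B.7 gives $r(\theta_T)\le\epsilon$. Both conclusions follow from part 2 and the definition of $r$. ∎

### B.5 Lower Bound in the Smooth Strongly Convex Setting

The following is the formal version of Theorem 3.3.

**Theorem B.11.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and every schedule of length $T\ge2$, there are $C^\infty$ losses such that*
$$\tfrac12I\preceq\nabla^2\ell_i(\theta)\preceq2I,\qquad\|\nabla\ell_i(\theta)-\theta\|\le1\quad\text{for all }\theta,\tag{6}$$
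*and $\|\theta_T-\theta_\star\|\ge\exp(-C\ln^2T)$.*

*Proof:* By padding with idle steps, we may assume that $T$ exceeds any fixed constant. The output depends continuously on the coefficients, uniformly over problems satisfying (6). So, at the price of halving the final bound, we may also assume that every $a_t(1-\eta_t)$ is nonzero. Put
$$\alpha=T^{-4},\quad\xi=T^{-2},\quad k=\lfloor\log_{9/8}T\rfloor+1,\quad R_j=\tfrac14(\alpha\xi/4)^j,\quad\epsilon=R_{k+1}.$$
Then $\ln(1/\epsilon)=O(\ln^2T)$.

Split the indices into two groups containing fractions $\pi_1,\pi_2\ge\frac13$ of them, and let $\nu_t$ be the group of $i_t$. Fix a smooth compactly supported $\phi$ with $\phi(z)=z$ on $[-5,5]$.

*Step 1: extensions.* Given a problem, write $d_t=\|\theta_t-\theta_\star\|$. For $j\le k$, divide $[R_j,2R_j]$ into $T+1$ equal intervals. The interior of one of them contains none of $d_0,\dots,d_{T-1}$. Let $R_j'$ be the left endpoint of the first such interval.

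Let $\chi_j$ be a smooth radial function about $\theta_\star$ that falls from one to zero across this interval. We can take $\|\nabla\chi_j\|=O(T/R_j)$ and $\|\nabla^2\chi_j\|=O(T^2/R_j^2)$. For a group $\nu$, the *$(j,\nu)$-extension* of the problem has losses
$$\ell_i(\theta)+\frac{z^2}2-\mathbf 1\{i\text{ is in group }\nu\}\frac{\alpha R_j^2}{\pi_\nu}\phi(z/R_j)\chi_j(\theta).$$
The last term has gradient and Hessian of norm $O(\alpha T^2)$.

The gradient of $\chi_j$ vanishes at $\theta_\star$ and at $\theta_0,\dots,\theta_{T-1}$. So the extension has the stationary point $(\theta_\star,\alpha R_j)$, and its trajectory is $(\theta_t,z_t)$ with $z_0=0$ and
$$z_{t+1}=a_t(1-\eta_t)z_t+\frac{a_t\eta_t\alpha R_j}{\pi_\nu}\phi'(z_t/R_j)\,\mathbf 1\{\nu_t=\nu,\ d_t\le R_j'\}.\tag{7}$$
As long as strong convexity persists, the new distances are $\sqrt{d_t^2+(z_t-\alpha R_j)^2}\ge d_t$.

*Step 2: saturation.* Start from $\ell_i(\theta)=\theta^2/2$ on $\mathbb R$. Put $\bar d_t=\min(1,\max(d_t,\epsilon))$. Whenever some extension at least doubles some $\bar d_t$, replace the problem by that extension.

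This happens at most $Q=(T+1)\log_2(1/\epsilon)$ times. Since $(Q+1)\alpha T^2=O(\ln^2T/T)$, every problem considered satisfies (6), including the extensions of the final one.

No extension of the final problem doubles any $\bar d_t$. Hence each of its extensions satisfies
$$d_t\le\tfrac12\quad\Longrightarrow\quad|z_t-\alpha R_j|\le2\max(d_t,\epsilon).\tag{8}$$

*Step 3: contradiction.* Suppose the final problem has $d_T\le\epsilon$. Put $S_j=\{t\le T:d_t\le R_j'\}$ for $j\le k$, and $S_{k+1}=\{T\}$. These sets are nested. Define
$$s_t=\prod_{u<t}\frac1{a_u(1-\eta_u)},\qquad b_t=\frac{s_{t+1}a_t\eta_t}{\pi_{\nu_t}}.$$

Consider the $(j,\nu)$-extension. For $t\in S_j$, (8) gives $|z_t|\le5R_j$, so $\phi'(z_t/R_j)=1$. Then (7) yields, for all $t$,
$$\frac{s_tz_t}{\alpha R_j}=\sum_{u\in S_j,\ u<t,\ \nu_u=\nu}b_u.$$
For $t\in S_{j+1}$, (8) gives $|z_t-\alpha R_j|\le4R_{j+1}=\xi\alpha R_j$. Thus (3) holds, and Lemma B.8 gives $T\ge(9/8)^k$. This contradicts the choice of $k$, so $d_T>\epsilon$. ∎

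### B.6 Lower Bound with Ordinary Weight Decay

The following is the formal version of Theorem 3.4.

**Theorem B.12.** *There are two losses on $\mathbb R^2$ with $\frac12I\preceq\nabla^2\ell_i\preceq2I$ and $1$-Lipschitz Hessians, and a constant $c'>0$, such that every trajectory (1) with $0\le a_t\le1$ and $\eta_t\le\frac12$ satisfies $\|\theta_T-\theta_\star\|\ge c'/T$ for all $T\ge1$.*

*Proof:* Write $\theta=(s,y)$. For a small constant $c>0$, let
$$\psi(s)=c(\sqrt{1+s^2}-1),\qquad\Phi=1+\psi(s)-y,\qquad m_\pm(s)=\frac{(s\pm1)\psi'(s)-\psi(s)}{1+\psi'(s)^2},$$
$$\ell_\pm=\tfrac12s^2+\tfrac12(y-1)^2\pm s-m_\pm(s)\sin\Phi.$$
Since $s\psi'-\psi=c(1-(1+s^2)^{-1/2})$, the last term of $\ell_\pm$ and its derivatives up to order three are $O(c)$ everywhere. For small $c$, the stated regularity therefore holds, and $|\partial_s\ell_\pm|\ge\frac14$ whenever $|s|\le\frac12$.

The minimizer is $(0,1)$, where $\Phi$ and $m_\pm$ vanish. Direct differentiation gives
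$$\langle\nabla\Phi,\nabla\ell_\pm\rangle=\Phi+m_\pm\|\nabla\Phi\|^2(1-\cos\Phi)-m_\pm'\psi'\sin\Phi=\beta\Phi$$
for some $\beta\in[\frac12,2]$ depending on the point and the sign.

Put $\lambda=c/(72T)$ and $\Psi=\min(\Phi+\lambda|s|,\lambda/4)$. Initially $\Phi=1$ and $\Psi=\lambda/4$.

*Weight decay.* For $a\in[0,1]$ we have $\Phi(a\theta)\ge a\Phi(\theta)+(1-a)(1-c)$. So weight decay preserves $\Phi\ge0$ and does not decrease $\Psi$.

*Gradient steps.* A step from $s$ to $s^+$ gives
$$\Phi^+=(1-\eta\beta)\Phi+B,\qquad B=\int_s^{s^+}\psi''(u)(s^+-u)\,du\ge0.$$
Since $1-\eta\beta\ge0$, this also preserves $\Phi\ge0$.

If $|s^+|\ge\frac14$, then $\Psi^+=\lambda/4$. Otherwise put $D=|s^+-s|$. Since $\psi''\ge c/2$ on $[-\frac12,\frac12]$, we have $B\ge\frac c4\min(D,\frac14)^2$. So $D\ge\frac14$ also gives $\Psi^+=\lambda/4$.

In the remaining case $|s|\le\frac12$, so $|\eta|\le4D$. With $\bar\Phi=\min(\Phi,\lambda/4)$,
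$$\Phi^++\lambda|s^+|\overset{(a)}\ge\bar\Phi+\lambda|s|-3\lambda D+\tfrac c4D^2\overset{(b)}\ge\Psi-9\lambda^2/c,$$
where (a) uses $(1-\eta\beta)\Phi\ge(1-\eta\beta)\bar\Phi\ge\bar\Phi-2\lambda D$, and (b) minimizes over $D$.

Thus $\Psi(\theta_T)\ge\lambda/4-9T\lambda^2/c=\lambda/8$. Since $\Psi(\theta)\le3\|\theta-\theta_\star\|$, the theorem holds with $c'=c/1728$. ∎
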